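# A Short Proof of the Convergence Theorem for ε-Regret Dynamics in Finite Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Lomys, Magnolfi, and Roncoroni (2021). A finite game is played repeatedly, signals are drawn from a fixed distribution given the current state, and the frequencies of the states converge almost surely. The theorem says that play has asymptotic ε-regret almost surely if and only if the empirical distribution of actions, signals, and states converges almost surely to the set of Bayes correlated ε-equilibria of the limiting game. Our proof consists of a second-moment bound and a comparison of two continuous functions with the same zeros. It gives both implications at once, for all ε on one event of probability one. It does not pass to limit points or sample signals at random times. For a correctly specified model, we also derive the coverage of the associated set estimator, at any tolerance strictly above ε, from a finite-sample inequality.

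**Keywords:** Bayes Correlated Equilibrium; Learning in Games; Regret Minimization; Partial Identification.

**JEL Classification:** C1; C7; D8.

## 1 Introduction

Inference from strategic data requires an assumption about behavior. When agents are still learning, a bound on their long-run regret is often more credible than equilibrium play. Lomys, Magnolfi, and Roncoroni (2021, hereafter LMR) turn such a bound into a static restriction. Their Theorem 1 concerns finite games in which signals follow a fixed distribution given the state and the state frequencies converge. It says that asymptotic ε-regret is equivalent to convergence of the joint empirical distribution to the set of Bayes correlated ε-equilibria.

LMR prove this by studying the limit of a convergent subsequence of empirical distributions. To show that the limit is consistent with the information structure, they factor each frequency into a conditional and a marginal frequency. They check that the conditioning state is visited infinitely often and apply the strong law to the signals drawn at those visits. They then carry the incentive constraints to the limit along the subsequence. The converse has a separate argument.

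In this paper, we prove the same theorem in two steps. First, we subtract from each signal indicator its conditional mean. The resulting terms are bounded and orthogonal, so their average vanishes by a second-moment bound. This treats all states alike, however rarely they occur. Second, we add up the violations of all equilibrium constraints into one continuous function. At the empirical distribution, this function equals sampling error plus excess regret. It has the same zeros as the distance to the equilibrium set, so on the simplex either one tends to zero exactly when the other does. This observation is symmetric and gives both implications.

The proof, in Appendix A.1, quotes no law of large numbers and no result from game theory. Its only analytic tools are monotone convergence and the fact that a continuous function on a compact set attains its minimum.

### 1.1 Related Literature

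The theorem is due to LMR, and the equilibrium notion to Bergemann and Morris (2016). Under complete information, the link between regret and correlated equilibrium goes back to Foster and Vohra (1997). The equivalence in that case is the Proposition in Section 3 of Hart and Mas-Colell (2000), proved with convergent subsequences. The identity expressing regret as the positive part of a linear function of the empirical distribution comes from that literature, and both LMR and we use it.

Under incomplete information, the closest earlier proof is that of Hartline, Syrgkanis, and Tardos (2015, Lemma 10). It covers independent private values and a coarse equilibrium notion. Like LMR's proof, it combines convergent subsequences with frequencies along randomly selected periods. Fujii (2023) treats several other equilibrium notions. A later version of LMR (Lomys and Magnolfi, 2024) states convergence for Bayes coarse correlated equilibrium. We have seen only its abstract, and our comparisons refer to the 2021 text.

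The tools we use are classical. Centering an indicator by its conditional mean is a standard martingale device; for a recent use in a learning model, see *Coarse Learning in Markov Decision Problems* (2026, Appendix E.4). Proving a strong law along the squares is Rajchman's method (see Chung, 2001, Section 5.1). Equilibrium gap functions are common in the study of regret (e.g., Celli, Marchesi, Farina, and Gatti, 2020; Park and Ozdaglar, 2026). Our compactness step is the one used to prove consistency of extremum and set estimators (Newey and McFadden, 1994; Chernozhukov, Hong, and Tamer, 2007). Proposition 1 uses the maximal coupling (Lindvall, 1992). Our contribution is to combine these tools into a more direct proof.

### 1.2 Road Map

Section 2 sets out the model. Section 3 states the convergence theorem, and Section 4 its econometric consequences. Section 5 covers external regret, and Section 6 concludes. All proofs are in Appendix A.

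## 2 Model

There are finitely many players and a finite set $\Theta$ of states. Player $i$ has a finite action set $A_i$, a finite signal set $T_i$, and a payoff function $u_i:A\times\Theta\to\mathbb R$, where $A:=\prod_iA_i$. Let $T:=\prod_iT_i$, and let $\pi:\Theta\to\Delta(T)$ be the signal distribution. The outcome of period $n$ is a random element $x^n=(a^n,t^n,\theta^n)$ of $X:=A\times T\times\Theta$.

**Assumption 1.** *States and signals satisfy the following.*

1. *For every $n$ and $t\in T$,*
$$\mathbb P\big(t^n=t\mid\theta^1,t^1,\dots,\theta^{n-1},t^{n-1},\theta^n\big)=\pi(t\mid\theta^n).$$
2. *Almost surely, the empirical distribution $\psi^N$ of $\theta^1,\dots,\theta^N$ converges to some $\psi^L\in\Delta(\Theta)$.*

Part 1 spells out LMR's requirement that the signal profile be drawn from $\pi(\cdot\mid\theta^n)$ once the state is realized. Part 2 is their assumption on the state process. Nothing is assumed about how actions are chosen.

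Let $\Theta^L$ be the support of $\psi^L$. Let $T_i^L$ be the set of signals of player $i$ that have positive probability in some state of $\Theta^L$, and let $T^L:=\prod_iT_i^L$. These sets and the prior $\psi^L$ define the *limiting stage game*, in which signals and states have joint distribution
$$\mu(t,\theta):=\pi(t\mid\theta)\,\psi^L(\theta),\qquad (t,\theta)\in T\times\Theta .$$
We allow $\psi^L$ to depend on the path, as it does when the state is drawn once and never changes. The limiting game and its equilibria then depend on the path too.

**Notation.** For $z\in\Delta(X)$, let $m(z)$ be its marginal on $T\times\Theta$, and write $f\cdot z:=\sum_xf(x)z(x)$. We use the $\ell^1$ norm $\|\cdot\|$; the choice of norm does not affect convergence. The distance from $z$ to a set $C$ is $d(z,C)$, with $d(z,\emptyset):=\infty$. Finally, $r^+:=\max\{r,0\}$.

## 3 Regret and Equilibrium

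### 3.1 Regrets

A *deviation* is a tuple $k=(i,s,b,c)$ with $s\in T_i$ and $b,c\in A_i$. It tells player $i$ to play $c$ whenever her signal is $s$ and she would have played $b$. Its gain at an outcome is
$$f_k(a,t,\theta):=\mathbb 1\{t_i=s,\ a_i=b\}\,\big[u_i((c,a_{-i}),\theta)-u_i(a,\theta)\big].$$
Let $\mathcal K$ be the finite set of deviations with $s\in T_i^L$. A *tolerance* $\varepsilon$ assigns a number $\varepsilon_k\ge0$ to each deviation.

Let $Z^N\in\Delta(X)$ be the empirical distribution of $x^1,\dots,x^N$, and let $q^N$ be its marginal on $A$. The *regret* for deviation $k$ is the positive part of the average counterfactual payoff minus the average factual payoff. In period $n$ these payoffs differ by $f_k(x^n)$, so the regret is
$$R_k^N:=\Big(\frac1N\sum_{n=1}^Nf_k(x^n)\Big)^+=\big(f_k\cdot Z^N\big)^+.\tag{1}$$
This is $R_i(b,c,s,N)$ in LMR's notation.

**Definition 1 (Asymptotic ε-Regret).** *A path has the ε-AR property if $\limsup_{N\to\infty}R_k^N\le\varepsilon_k$ for every $k\in\mathcal K$.*

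### 3.2 Convergence of ε-Regret Dynamics

**Definition 2 (Bayes Correlated ε-Equilibrium).** *The set of Bayes correlated ε-equilibria of the limiting stage game is*
$$E(\varepsilon):=\big\{\nu\in\Delta(X):\ m(\nu)=\mu\ \text{ and }\ f_k\cdot\nu\le\varepsilon_k\text{ for all }k\in\mathcal K\big\}.$$
*The set $Q(\varepsilon)$ of predictions consists of the marginals on $A$ of the elements of $E(\varepsilon)$.*

The two conditions are *consistency* and *ε-obedience*. A consistent distribution is concentrated on $A\times T^L\times\Theta^L$. Hence $E(\varepsilon)$ is the set in LMR's Definition 3, with each element extended by zeros to $X$.

**Theorem 1 (Convergence of ε-Regret Dynamics).** *Under Assumption 1, there is an event of probability one on which, for every tolerance $\varepsilon$,*
$$\text{the path has the }\varepsilon\text{-AR property}\iff d\big(Z^N,E(\varepsilon)\big)\to0 .$$
*In particular, for each $\varepsilon$, the ε-AR property holds almost surely if and only if $Z^N$ converges almost surely to $E(\varepsilon)$.*

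The last sentence is LMR's Theorem 1. Taking marginals on $A$ does not increase $\ell^1$ distances, so their Corollary 1 follows.

**Corollary 1.** *Under Assumption 1, if the ε-AR property holds almost surely, then $d(q^N,Q(\varepsilon))\to0$ almost surely.*

### 3.3 Illustration: Two One-Player Games

*Some strong law is unavoidable.* Suppose there is one action and one state. Regrets are then zero, and Theorem 1 says that the frequencies of i.i.d. signals converge almost surely to $\pi$. Any proof of the theorem must therefore establish or quote this strong law. Ours establishes it.

*The equivalence needs the joint distribution.* Let $A=T=\Theta=\{0,1\}$. States are i.i.d. uniform, the signal equals the state, and the payoff is $\mathbb 1\{a=\theta\}$. Obedience with $\varepsilon=0$ forces $a=\theta$, so $Q(0)$ contains only the uniform distribution. If the player always chooses $a^n=1-t^n$, then $q^N$ converges almost surely to that distribution. Yet her regret for playing $1$ instead of $0$ at signal $0$ tends to $1/2$. Thus Corollary 1 has no converse. The equivalence stated for predictions in LMR's abstract must be read as their Theorem 1, which concerns $Z^N$.

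## 4 Econometrics

Estimation requires $q^N$ to belong to a set of predictions, and being close to such a set is not enough. LMR make this passage in their Remark 1, without a proof. The next result supplies it directly, without using Theorem 1. Let $B:=\max_{k,x}|f_k(x)|$.

**Proposition 1 (Finite-Sample Membership).** *Fix a path on which $\psi^L$ exists, a period $N$, and a tolerance $\varepsilon'$. If*
$$R_k^N+B\,\|m(Z^N)-\mu\|\le\varepsilon'_k\qquad\text{for all }k\in\mathcal K,$$
*then $q^N\in Q(\varepsilon')$.*

Now suppose that the limiting stage game belongs to a family indexed by $\lambda\in\Lambda$, with true parameter $\lambda_0\in\Lambda$. Write $Q(\lambda;\varepsilon')$ for the predictions of game $\lambda$, and set
$$\Lambda(q):=\{\lambda\in\Lambda:q\in Q(\lambda;\varepsilon')\}.$$
LMR's *plug-in estimator* is $\hat\Lambda^K(\varepsilon'):=\Lambda(q^K)$. Their *inner* and *outer recoverable sets* are
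$$\Lambda^{IR}(\lambda_0;\varepsilon'):=\bigcap_{q\in Q(\lambda_0;\varepsilon')}\Lambda(q),\qquad\Lambda^{OR}(\lambda_0;\varepsilon'):=\bigcup_{q\in Q(\lambda_0;\varepsilon')}\Lambda(q).$$
The following statement contains their Theorems 2 and 3.

**Theorem 2 (Coverage and Bounds).** *Suppose that Assumption 1 holds, that the limiting stage game has parameter $\lambda_0\in\Lambda$, and that the ε-AR property holds almost surely. Then, almost surely, for every $\varepsilon'$ with $\varepsilon'_k>\varepsilon_k$ for all $k\in\mathcal K$, there is an $N'$ such that, whenever $K>N\ge N'$,*
$$\lambda_0\in\Lambda^{IR}(\lambda_0;\varepsilon')\subseteq\bigcap_{M>N}\hat\Lambda^M(\varepsilon')\subseteq\hat\Lambda^K(\varepsilon')\subseteq\Lambda^{OR}(\lambda_0;\varepsilon').$$

## 5 Additional Results: External Regret

The proof of Theorem 1 uses nothing about the gains $f_k$ except that they form a finite family of real functions on $X$. Replace them by
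$$f_{(i,s,c)}:=\sum_{b\in A_i}f_{(i,s,b,c)},\qquad s\in T_i^L,\ c\in A_i .$$
Then (1) defines external regret, and Definition 2 defines Bayes coarse correlated ε-equilibrium. Under Assumption 1, the same proof therefore gives LMR's Theorem 4, the equivalence for these two notions.

## 6 Conclusion

In a finite game satisfying Assumption 1, the empirical distribution can violate the equilibrium constraints in two ways: through sampling error and through excess regret. Sampling error vanishes almost surely, whatever the players do. Excess regret therefore vanishes exactly when the distance to the equilibrium set does.

## A Proofs

### A.1 Proof of Theorem 1

**Step 1: $m(Z^N)\to\mu$ almost surely.** Fix $(t,\theta)\in T\times\Theta$ and put
$$\xi_n:=\mathbb 1\{\theta^n=\theta\}\big(\mathbb 1\{t^n=t\}-\pi(t\mid\theta)\big),\qquad S_N:=\xi_1+\dots+\xi_N .$$
We have $|\xi_n|\le1$. By Assumption 1.1, $\xi_n$ has mean zero given $\xi_1,\dots,\xi_{n-1}$. The cross terms in $\mathbb E S_N^2$ thus vanish, so $\mathbb E S_N^2\le N$ and
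$$\mathbb E\sum_{j\ge1}\big(S_{j^2}/j^2\big)^2\le\sum_{j\ge1}j^{-2}<\infty .$$
Hence, almost surely, the series on the left converges and $S_{j^2}/j^2\to0$. For $j^2\le N<(j+1)^2$ we have $|S_N|/N\le(|S_{j^2}|+2j)/j^2$, so $S_N/N\to0$ almost surely. By Assumption 1.2,
$$m(Z^N)(t,\theta)=\frac{S_N}{N}+\pi(t\mid\theta)\,\psi^N(\theta)\longrightarrow\mu(t,\theta)\quad\text{a.s.}$$
Since $T\times\Theta$ is finite, Step 1 follows.

**Step 2: the equivalence.** Fix a path on which $\psi^L$ exists and $m(Z^N)\to\mu$, and fix any $\varepsilon$. On the compact set $\Delta(X)$, define
$$F(z):=\|m(z)-\mu\|+\sum_{k\in\mathcal K}(f_k\cdot z-\varepsilon_k)^+,\qquad D(z):=\min\{d(z,E(\varepsilon)),1\}.$$
By (1) and $\varepsilon_k\ge0$,
$$F(Z^N)=\|m(Z^N)-\mu\|+\sum_{k\in\mathcal K}(R_k^N-\varepsilon_k)^+ .$$
So the ε-AR property says that $F(Z^N)\to0$, while convergence to $E(\varepsilon)$ says that $D(Z^N)\to0$.

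Both functions are continuous and nonnegative, and both vanish exactly on the closed set $E(\varepsilon)$. For each $\delta>0$, the function $F$ is positive on the compact set $\{D\ge\delta\}$, and so is at least some $\eta>0$ there. Thus $F(z)<\eta$ implies $D(z)<\delta$, and $F(Z^N)\to0$ implies $D(Z^N)\to0$. Exchanging $F$ and $D$ gives the converse. ∎

### A.2 Proof of Proposition 1

We change the signal–state marginal of $Z^N$ to $\mu$ while keeping its action marginal. Write $y=(t,\theta)$, $m:=m(Z^N)$, and $\delta:=\frac12\|m-\mu\|$. If $\delta=0$, then $Z^N\in E(\varepsilon')$ by (1), and we are done. Otherwise, let
$$w(a,y):=Z^N(a,y)\min\{1,\mu(y)/m(y)\},$$
with $w(a,y):=0$ when $m(y)=0$. Then $0\le w\le Z^N$ and $\sum_aw(a,y)=\min\{m(y),\mu(y)\}$, so $w$ has total mass $1-\delta$. The functions
$$\alpha(a):=q^N(a)-\sum_yw(a,y),\qquad\beta(y):=\mu(y)-\sum_aw(a,y)$$
are therefore nonnegative, and each has total mass $\delta$. It follows that
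$$\nu(a,y):=w(a,y)+\alpha(a)\beta(y)/\delta$$
is a probability distribution with marginals $q^N$ and $\mu$. Moreover, $\|\nu-Z^N\|\le\|\nu-w\|+\|Z^N-w\|=2\delta$. By (1),
$$f_k\cdot\nu\le R_k^N+2B\delta\le\varepsilon'_k\qquad\text{for all }k\in\mathcal K.$$
Hence $\nu\in E(\varepsilon')$ and $q^N\in Q(\varepsilon')$. ∎

### A.3 Proof of Theorem 2

Fix a path on which the ε-AR property holds and $m(Z^N)\to\mu$. By Step 1 of Appendix A.1, almost every path qualifies. Since $\mathcal K$ is finite and $\varepsilon'_k>\varepsilon_k$ for all $k\in\mathcal K$, the hypothesis of Proposition 1 holds in every period after some $N'$. So $q^M\in Q(\lambda_0;\varepsilon')$ for all $M>N'$. For each such $M$, the set $\hat\Lambda^M(\varepsilon')=\Lambda(q^M)$ belongs to the family whose intersection is $\Lambda^{IR}(\lambda_0;\varepsilon')$ and whose union is $\Lambda^{OR}(\lambda_0;\varepsilon')$. Every set in that family contains $\lambda_0$. The stated inclusions follow. ∎
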